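# Sharp Approximation Rates for Large Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cominetti, Scarsini, Schröder and Stier-Moses proved that equilibria of congestion games with many small players approach Wardrop or Poisson equilibria. When all cost derivatives are bounded away from zero, they bounded the error by a multiple of the square root of the size of a player. We sharpen these results for fixed resources, strategies and costs.

Suppose first that players participate with probabilities at most $u$. Assuming only the growth condition of their convergence theorem, we show that the joint law of the equilibrium flows is within $O(u^{1/r})$ in total variation of a Poisson equilibrium with the same demands. Here $r$ is an explicit integer, and every exponent $1/r$ is attained. If each cost is constant or increases from the first user to the second, then $r=1$, and for equal probabilities the order $u$ is exact.

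Suppose next that players have weights at most $w$ and costs have Lipschitz derivatives. Then the costs at the expected loads are within $O(w)$ of the Wardrop costs. The expected flows are within $O(w)$ of a Wardrop flow if each cost is constant or has a positive derivative.

The constants depend on the strategy sets, and they must. For affine costs with slopes in a fixed positive range, the worst error in an expected load over all strategy sets has exponent exactly $1/2$, or $2/3$ if strategies are singletons.

## 1. Introduction

Wardrop's model [22] replaces a large population of drivers by a continuum. Cominetti, Scarsini, Schröder and Stier-Moses [6] justified this replacement for unsplittable congestion games in two regimes. When the weights of the players vanish, the equilibrium flows approach deterministic Wardrop flows. When players have unit weight and their participation probabilities vanish, the flows approach independent Poisson variables, whose means form a Wardrop equilibrium for modified costs.

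To use either limit, one needs to know the size of the error. For costs with derivatives bounded away from zero, the estimates in [6] have order $\sqrt w$ and $\sqrt u$, where $w$ is the largest weight and $u$ the largest participation probability. That paper leaves open whether its estimate is tight and how the error really depends on the parameters.

To see what can be gained, take two parallel edges with cost $c(x)=x$ and a unit demand shared by players of weight $w$. Let the expected loads at an equilibrium be $1/2+z$ and $1/2-z$, with $z>0$. Adding the equilibrium conditions of all players gives $2z^2\le w$, which is the source of the square root. The condition of a single user of the busier edge gives the stronger bound $2z\le w$.

In a general game no single player certifies the error, because the errors of different types can accumulate. We therefore split the difference between two flows into minimal rearrangements and apply the equilibrium conditions to each one separately. This gives a linear bound on the costs. Its constant measures how much the strategy sets can amplify an error.

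### 1.1. Our Contribution

Our main result, Theorem 2, is a quantitative form of the Poisson limit theorem of [6] under the hypotheses of that theorem. It controls the joint law of all strategy flows, whereas the earlier estimate concerns one resource at a time and needs an additional assumption. Write $\eta$ for the $\ell^1$ distance between the demands of the finite game and those of the limit game. In summary, we prove the following.

(a) For Bernoulli games, the distance in total variation to the set of Poisson equilibria is $O(u^{1/r}+\eta)$. The integer $r$ is determined by the resources that are idle in the limit but belong to a cheapest strategy. Under the assumptions that give $O(\sqrt u+\sqrt\eta)$ in [6], we have $r=1$ and obtain $O(u+\eta)$. When $r=1$, probabilities are equal and the limit demand is nonzero, a matching lower bound holds in every game. For each $r$, an example attains $u^{1/r}$.

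(b) For weighted games whose costs have Lipschitz derivatives, the costs at the expected loads have error $O(w+\eta)$. The expected flows have the same error if each cost is constant or has a positive derivative. For polynomial costs of degree at most $p$, the flow error is $O(w^{1/p}+\eta)$, and this exponent is attained.

(c) For affine costs, fixed bounds on the slopes and small enough players, we find the worst error in an expected load over all strategy sets, up to absolute constants. The bound of [6] turns out to be tight in this sense when strategies may contain two or more resources. For singleton strategies the exponent is $2/3$.

(d) In both regimes, under the cost assumptions of (a) and of the first claim in (b), the prices of anarchy and stability converge at a linear rate if the limit optimum is positive.

(e) For general games with Bernoulli players, finitely many types and costs of at most exponential growth, convergence to the Poisson game always takes place at some polynomial rate.

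### 1.2. Related Literature

The closest work is [6], from which we take the models and the observation that Nash flows are approximate Wardrop flows. Earlier limit theorems treat splittable flows (Haurie and Marcotte [13]) and pure equilibria of crowding games (Milchtaich [19]). Koessler, Scarsini and Tomala [16] study limits of correlated equilibria. A recent contribution [7] announces compound Poisson limits for weighted Bernoulli games; its abstract states no rate. Wu, Möhring, Ren and Xu [24] give rates for the price of anarchy in a different regime, where the total demand grows. Harks [12] proves proximity bounds, linear in the packet size, for splittable polymatroid games with affine costs. His constants grow with the number of players.

Several papers compare approximate and exact Wardrop equilibria. Wu and Möhring [23] obtain square-root estimates for costs under an aggregate notion of approximation. For the social cost, Kleer and Schäfer [15] use alternating paths to get bounds that depend on the size of a common-source network. Cheng and Jiang [5] show that, with polynomial costs, the worst change in social cost has order $\sqrt\varepsilon$ over all games and order $\varepsilon$ on series-parallel networks of fixed depth. Our contrast between fixed and arbitrary strategy sets is analogous, but it concerns the loads at exact equilibria of finite games.

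Our main tool is the conformal decomposition of Rockafellar [21]. Its use for sensitivity and proximity is classical in optimization: see Granot and Veinott [11], Cook et al. [8], and Hochbaum and Shanthikumar [14]. Proposition 1 adapts that method to approximate equilibria, and its constant $\chi$ is a circuit imbalance measure in the sense of [9]. For costs with positive derivatives, the error bounds of Luo and Tseng [18] are a related source of linear estimates. Our bounds on costs and on changes of demand need no positive derivatives. The probabilistic estimates follow Le Cam [17] and Barbour and Hall [1].

### 1.3. Organization of the Paper

Section 2 recalls the models and Section 3 proves the stability estimates. Sections 4 and 5 apply them to weighted and Bernoulli games, and Section 6 treats general Poisson games. Section 7 lets the strategy sets vary, Section 8 deals with inefficiency, and Section 9 lists open questions. Appendix A contains the proofs for Section 7, and Appendix B the Poisson estimates.

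## 2. Congestion Games: Definitions and Notations

A *structure* $\mathscr G$ consists of a set $\mathscr E$ of $m$ resources with nonnegative weakly increasing costs $c_e$, a finite set $\mathscr T$ of types, and a nonempty set $\mathscr S_t$ of strategies for each type. A strategy is a nonempty set of at most $\kappa$ resources. We fix $d_{\max}>0$, and **all demand vectors below have total at most $d_{\max}$**.

### 2.1. Nonatomic Congestion Games

For a vector $z=(z_{t,s})_{t\in\mathscr T,s\in\mathscr S_t}$, put
$$(Az)_e=\sum_{(t,s):\,e\in s}z_{t,s},\qquad (Dz)_t=\sum_{s\in\mathscr S_t}z_{t,s}.$$
A *flow* is a vector $y\ge0$. Its loads are $x=Ay$ and its demand is $Dy$. Accents carry over, so that $\hat x=A\hat y$.

Given continuous weakly increasing costs $f_e$ on $[0,d_{\max}]$, define the least costs and the reduced costs
$$\lambda_t(x)=\min_{s\in\mathscr S_t}\sum_{e\in s}f_e(x_e),\qquad R_{t,s}(x)=\sum_{e\in s}f_e(x_e)-\lambda_t(x).$$
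A flow is an *$\varepsilon$-Wardrop equilibrium* if $y_{t,s}>0$ implies $R_{t,s}(x)\le\varepsilon$. The case $\varepsilon=0$ defines the set $\mathsf{WE}(d)$ of Wardrop equilibria with demand $d$. This set is nonempty and compact, and the values $f_e(\hat x_e)$ are the same for all its elements [2]. We write $\mathscr E_0$ for the set of resources with constant $f_e$, and $\mathscr E_1$ for the others.

### 2.2. Weighted Congestion Games

Each of finitely many players $i$ has a type $t_i$ and a weight $w_i>0$, and $w=\max_iw_i$. Under a mixed profile $\sigma$, the players draw independent strategies $S_i\sim\sigma_i$. The random flows are $Y_{t,s}=\sum_{i:t_i=t}w_i\mathbf 1_{\{S_i=s\}}$, and the random loads are $X=AY$. If player $i$ uses $e$, her expected cost on it is
$$\ell_{i,e}=\mathsf E\,c_e\Big(w_i+\sum_{j\ne i}w_j\mathbf 1_{\{e\in S_j\}}\Big).$$
The associated nonatomic game has costs $f_e=c_e$.

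### 2.3. Bernoulli Congestion Games

Here player $i$ has unit weight and is present when an independent variable $U_i\sim\mathsf{Bernoulli}(u_i)$ equals one. We set $u=\max_iu_i$, $Y_{t,s}=\sum_{i:t_i=t}U_i\mathbf 1_{\{S_i=s\}}$, $X=AY$, and
$$\ell_{i,e}=\mathsf E\,c_e\Big(1+\sum_{j\ne i}U_j\mathbf 1_{\{e\in S_j\}}\Big).$$
The associated nonatomic game has costs
$$f_e(x)=\breve c_e(x):=\mathsf E\,c_e(1+V_x),\qquad V_x\sim\mathsf{Poisson}(x).$$
Let $\Pi(y)$ be the law of independent Poisson variables with means $y_{t,s}$. For $\hat y\in\mathsf{WE}(d)$ we call $\Pi(\hat y)$ a *Poisson equilibrium*. By [6, Section 5], these laws correspond to the equilibria of a Poisson game in the sense of Myerson [20].

In both finite models, $\sigma$ is an *equilibrium* if each player $i$ uses only strategies that minimize $\sum_{e\in s}\ell_{i,e}$. We write $y=\mathsf EY$ and $x=\mathsf EX$. The demand of the finite game is $d'=Dy$, which does not depend on $\sigma$. We compare it with a nonatomic game of demand $d$, and set
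$$\eta=\|d'-d\|_1 .$$

## 3. Stability of Wardrop Equilibria

Lift each vector $z$ to $\bar z=(z,Az,Dz)$. A nonzero vector $v$ is *elementary* if the support of $\bar v$ is minimal among the supports of nonzero lifted vectors. We say that $v$ *conforms* to $z$ if $\bar v_j\bar z_j>0$ whenever $\bar v_j\ne0$.

Up to scaling there are finitely many elementary vectors. Moreover, every nonzero $z$ is a sum of elementary vectors that conform to it [21]. There is no cancellation in such a sum: the absolute values of the lifted summands add up to those of $\bar z$, coordinate by coordinate. Define
$$\chi=\max\big\{\|v\|_1/|\bar v_j| : v\text{ elementary},\ \bar v_j\neq0\big\}.$$
This number depends only on the strategy sets.

**Lemma 1.** *We have $\chi\le(2m+2)(\kappa+1)^{m+1}$. If $\kappa=1$, then $\chi\le2m+2$.*

*Proof.* Let $v$ be elementary with $n$ nonzero entries. Restrict the matrix $\binom AD$ to these $n$ columns and to the rows where $\bar v$ vanishes. By minimality its kernel is spanned by $v$, so its rank is $n-1$. The retained nonzero rows of $D$ have disjoint supports, each of size at least two. Hence $n-1\le m+n/2$, that is, $n\le2m+2$.

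By Cramer's rule we can scale $v$ so that its nonzero entries are minors of order $n-1$, up to sign. Then $\bar v$ is integral. Each column contains at most $\kappa+1$ ones, so Hadamard's inequality bounds these minors by $(\kappa+1)^{(n-1)/2}$. If $\kappa=1$, then $\binom AD$ is the incidence matrix of a bipartite graph, and its minors are $0$ or $\pm1$. ∎

Constant costs require one more parameter. Consider the elementary vectors $v$ with $Dv=0$ and with $Av=0$ on $\mathscr E_1$. Let $g$ be the smallest positive value of $2\sum_{e\in\mathscr E_0}f_e\,(Av)_e/\|v\|_1$ among them. If there is no such value, as when $\mathscr E_0=\varnothing$, set $g=\infty$. Note that $g$ does not depend on the demands.

**Proposition 1.** *Let the costs $f_e$ be continuous and weakly increasing, and let $y$ be an $\varepsilon$-Wardrop equilibrium with demand $d'$.*

*(a) Every $\hat y\in\mathsf{WE}(d')$ satisfies $|f_e(x_e)-f_e(\hat x_e)|\le\chi\varepsilon/2$ for all $e$.*

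*(b) Some $\hat y\in\mathsf{WE}(d')$ satisfies $\|y-\hat y\|_1\le\chi\sum_{e\in\mathscr E_1}|x_e-\hat x_e|+2d_{\max}\varepsilon/g$.*

*(c) If $\varepsilon=0$, then for every $d$ some $\hat y\in\mathsf{WE}(d)$ satisfies $\|y-\hat y\|_1\le\chi\|d'-d\|_1$.*

*Proof.* Let $\hat y$ be a Wardrop equilibrium for any demand. Put $z=y-\hat y$ and $\gamma_e=f_e(x_e)-f_e(\hat x_e)$. Take $v$ conforming to $z$ with $Dv=0$.

If $v_{t,s}>0$, then $y_{t,s}>0$, so $R_{t,s}(x)\le\varepsilon$. If $v_{t,s}<0$, then $\hat y_{t,s}>0$, so $R_{t,s}(\hat x)=0$. Reduced costs are nonnegative and the positive entries of $v$ sum to $\|v\|_1/2$. Therefore
$$\langle f(x),Av\rangle=\sum_{t,s}v_{t,s}R_{t,s}(x)\le\frac\varepsilon2\|v\|_1,\qquad \langle f(\hat x),Av\rangle=\sum_{t,s}v_{t,s}R_{t,s}(\hat x)\ge0 .$$
Monotonicity gives $(Av)_e\gamma_e\ge0$. Consequently
$$\sum_e|(Av)_e|\,|\gamma_e|+\langle f(\hat x),Av\rangle\le\frac\varepsilon2\|v\|_1,\tag{1}$$
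and both terms on the left are nonnegative. Now decompose $z=\sum_kv^k$ into conforming elementary vectors; the case $z=0$ is trivial.

(a) Here $Dz=0$, so $Dv^k=0$ for all $k$. If $x_e\ne\hat x_e$, some summand has $(Av^k)_e\ne0$. Then (1) gives $|\gamma_e|\le\varepsilon\|v^k\|_1/(2|(Av^k)_e|)\le\chi\varepsilon/2$.

For (b) and (c), choose $\hat y$ nearest to $y$ in $\ell^1$ within the stated set of equilibria. We claim that no summand $v=v^k$ satisfies
$$Dv=0,\qquad\langle f(\hat x),Av\rangle=0,\qquad\gamma_e=0\ \text{ whenever }(Av)_e\ne0.\tag{2}$$
Otherwise consider $\hat y+v$. It lies coordinatewise between $\hat y$ and $y$, and its loads lie between $\hat x$ and $x$. So it is a flow with the same demand and the same resource costs as $\hat y$. Since $\sum_{t,s}(\hat y+v)_{t,s}R_{t,s}(\hat x)=0$, it is a Wardrop equilibrium. It is closer to $y$ than $\hat y$ is, a contradiction.

(b) If $\varepsilon\ge g$, use $\|z\|_1\le2d_{\max}$. Let $\varepsilon<g$, and suppose that $Av^k$ vanishes on $\mathscr E_1$. By (1) and the definition of $g$, we get $\langle f(\hat x),Av^k\rangle=0$, so (2) holds. This is impossible. Thus every summand changes some load in $\mathscr E_1$, and $\|v^k\|_1\le\chi\sum_{e\in\mathscr E_1}|(Av^k)_e|$. Sum over $k$.

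(c) If $Dv^k=0$, then (1) with $\varepsilon=0$ implies (2). Hence $Dv^k\ne0$ for every $k$, and $\|v^k\|_1\le\chi\|Dv^k\|_1$. Sum over $k$. ∎

Part (c) says that the equilibrium set is Lipschitz in the demand, with a constant that does not involve the costs. It replaces the square-root estimate of [6, Section 6].

**Corollary 1.** *Consider an equilibrium of a finite game such that $|\ell_{i,e}-f_e(x_e)|\le\delta$ for all $i$ and $e$. Then $y$ is a $2\kappa\delta$-Wardrop equilibrium. There are $\tilde y\in\mathsf{WE}(d')$ and $\hat y\in\mathsf{WE}(d)$ such that, for all $e$,*
$$|f_e(x_e)-f_e(\tilde x_e)|\le\chi\kappa\delta,\tag{3}$$
$$\|y-\tilde y\|_1\le\chi\sum_{e'\in\mathscr E_1}|x_{e'}-\tilde x_{e'}|+4\kappa d_{\max}\delta/g,\tag{4}$$
$$|\tilde x_e-\hat x_e|\le\|\tilde y-\hat y\|_1\le\chi\eta.\tag{5}$$

*Proof.* If $y_{t,s}>0$, then $s$ is a best reply of some player of type $t$. Replacing her costs $\ell_{i,e}$ by $f_e(x_e)$ changes the cost of each strategy by at most $\kappa\delta$. Thus $R_{t,s}(x)\le2\kappa\delta$. Apply parts (a) and (b) of Proposition 1 to $y$, and part (c) to $\tilde y$. ∎

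**Remark 1.** Consider a network with $n$ vertices in which all types have the same origin and may use all paths to their destinations. Then Proposition 1(a) holds with $n\varepsilon$ in place of $\chi\varepsilon/2$. Indeed, each edge with $x_e\ne\hat x_e$ lies on a simple cycle whose forward edges have $x>\hat x$ and whose backward edges have $x<\hat x$. Reduce the edge costs by the shortest-path distances from the origin. Used edges then have reduced cost at most $\varepsilon$ at $x$, and zero at $\hat x$. So the signed cost of the cycle is at most $n\varepsilon$ at $x$ and nonnegative at $\hat x$. The difference of these two signed costs is the sum of $|\gamma_e|$ over the cycle.

## 4. Convergence of Weighted Congestion Games

In this section we assume that, on $[0,d_{\max}]$,
$$0\le c_e'\le c'_{\max}\quad\text{and}\quad c_e'\text{ is }L\text{-Lipschitz},\qquad\text{for all }e.\tag{W}$$
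Put $M_{\mathsf W}=c'_{\max}+Ld_{\max}/8$.

**Theorem 1.** *Assume (W), and consider any equilibrium of a weighted game.*

*(a) For every $\hat y\in\mathsf{WE}(d)$ and every $e$,*
$$|c_e(x_e)-c_e(\hat x_e)|\le\chi\,(\kappa M_{\mathsf W}w+c'_{\max}\eta).$$

*(b) Suppose that there are $\beta>0$ and $p\ge1$ such that $|c_e(a)-c_e(b)|\ge\beta|a-b|^p$ for all $e\in\mathscr E_1$ and $a,b\in[0,d_{\max}]$. Set $\psi=(\chi\kappa M_{\mathsf W}w/\beta)^{1/p}$. Then some $\hat y\in\mathsf{WE}(d)$ satisfies*
$$\|y-\hat y\|_1\le m\chi\psi+4\kappa d_{\max}M_{\mathsf W}w/g+\chi\eta$$
*and, for all $e\in\mathscr E_1$,*
$$|x_e-\hat x_e|\le\psi+\chi\eta,\qquad\|X_e-\hat x_e\|_{L^2}^2\le\frac{d_{\max}w}4+(\psi+\chi\eta)^2 .$$

*Proof.* We first bound $\ell_{i,e}$ as in [6]. For every profile, $\mathsf{Var}X_e\le\frac14\sum_iw_i^2\le d_{\max}w/4$. A Taylor expansion at $x_e$ then gives $|\mathsf Ec_e(X_e)-c_e(x_e)|\le Ld_{\max}w/8$. The load in the definition of $\ell_{i,e}$ differs from $X_e$ by at most $w$. Hence
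$$|\ell_{i,e}-c_e(x_e)|\le M_{\mathsf W}w.\tag{6}$$
Apply Corollary 1 with $\delta=M_{\mathsf W}w$. Part (a) follows from (3), (5) and the uniqueness of the equilibrium costs. In part (b), inequality (3) gives $|x_e-\tilde x_e|\le\psi$ on $\mathscr E_1$. Combine this with (4) and (5). The last bound follows from $\|X_e-\hat x_e\|_{L^2}^2=\mathsf{Var}X_e+(x_e-\hat x_e)^2$. ∎

The hypotheses of [6, Section 6.1] give $p=1$ and $\beta=c'_{\min}$. For equal demands, the error in an expected load is then at most $\chi\kappa M_{\mathsf W}w/c'_{\min}$. This matches the order $w/c'_{\min}$ of the example in that section.

Part (b) also covers all weakly increasing polynomials of degree at most $p$. Indeed, by Chebyshev's extremal inequality, a polynomial of degree $k\ge1$ with leading coefficient $a$ oscillates by at least $4|a|(l/4)^k$ on an interval of length $l$.

**Example 1.** Take three resources $a,b,b'$. Type 1 chooses between $\{a,b\}$ and $\{b'\}$, and type 2 between $\{b\}$ and $\{b'\}$. Both demands equal 1. The costs are $c_a(x)=x^p$ and $c_b(x)=c_{b'}(x)=x$. Sending type 1 to $b'$ and type 2 to $b$ is a Wardrop equilibrium, so $\hat x_a=0$.

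Now give each type $n$ players of weight $w=1/n$, and let $k=\lfloor n^{1-1/p}\rfloor$. Starting from this assignment, move $k$ players of type 1 to $\{a,b\}$ and $k$ players of type 2 to $\{b'\}$. The loads of $b$ and $b'$ remain equal to 1. Every player pays at most $1+(k/n)^p\le1+w$, and every deviation costs at least $1+w$. This is an equilibrium with $x_a\ge w^{1/p}/2$, so the exponent $1/p$ cannot be improved.

**Remark 2.** The order $\sqrt w$ in $L^2$ is unavoidable: the term $d_{\max}w/4$ is attained by the symmetric equilibrium on two identical parallel edges. For $p=1$ and $\eta=0$, Theorem 1 shows that this leading term is pure fluctuation and does not involve the costs.

**Remark 3.** Suppose that the costs are merely continuous, with a concave increasing modulus of continuity $\omega$. By Jensen's inequality, Corollary 1 applies with $\delta=\omega(w+\sqrt{d_{\max}w}/2)$. So (3) gives a rate for the costs under the hypotheses of the weighted limit theorem of [6].

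## 5. Convergence of Bernoulli Congestion Games

Our only standing assumption is
$$\breve c_e(x)<\infty\quad\text{for some }x>d_{\max}\text{ and all }e.\tag{B}$$
The growth condition of [6, Section 4] makes $\breve c_e$ finite at a point above the total limit demand. It therefore implies (B) for a suitable $d_{\max}$, also above that demand.

Let $\Delta h(k)=h(k+1)-h(k)$. Let $\mathscr W$ be the class of finite sums of independent Bernoulli and Poisson variables with total mean at most $d_{\max}$. Define
$$M_j=\max_e\sup_{W\in\mathscr W}\mathsf E|\Delta^jc_e(1+W)|\quad(j=1,2),\qquad M_{\mathsf B}=M_1+d_{\max}M_2/2 .$$
The next lemma is a variant of an estimate that [6] derives from [4]. The one after it is a standard consequence of Le Cam's coupling [17]. Both are proved in Appendix B.

**Lemma 2.** *Under (B), the constants $M_1$ and $M_2$ are finite, and $\breve c_e'(x)=\mathsf E\,\Delta c_e(1+V_x)\in[0,M_1]$ on $[0,d_{\max}]$. For every Bernoulli game and every profile,*
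$$|\ell_{i,e}-\breve c_e(x_e)|\le M_{\mathsf B}u.\tag{7}$$

**Lemma 3.** *For every Bernoulli game, every profile and every flow $\hat y$,*
$$\rho_{\mathsf{TV}}(\mathscr L(Y),\Pi(\hat y))\le\sum_iu_i^2+\|y-\hat y\|_1\le d_{\max}u+\|y-\hat y\|_1 .$$

Since $\breve c_e'(0)=c_e(2)-c_e(1)$, a nonconstant cost can be flat at zero. For such a cost define
$$r_e=\min\{k\ge1:c_e(k+1)>c_e(k)\}.$$
This is the number of players who can share $e$ without congestion. Keeping only the term $V_x=r_e-1$ in the formula for $\breve c_e'$, we get
$$\breve c_e'(x)\ge\beta_er_ex^{r_e-1},\qquad\beta_e=\mathrm e^{-d_{\max}}\Delta c_e(r_e)/r_e!>0 .$$
By integration, for $a,b\in[0,d_{\max}]$,
$$|\breve c_e(a)-\breve c_e(b)|\ge\beta_e|a-b|\max\{a,b\}^{r_e-1}\ge\beta_e|a-b|^{r_e}.\tag{8}$$
In particular, $\mathscr E_1$ consists of the resources with nonconstant $c_e$, and their Wardrop loads are unique.

Call $e\in\mathscr E_1$ *borderline* at $d$ if $\hat x_e=0$ and $e$ belongs to a strategy with $R_{t,s}(\hat x)=0$, where $\hat y\in\mathsf{WE}(d)$. Let $r(d)$ be the largest $r_e$ among the borderline resources, with $r(d)=1$ if there are none. We measure the error by
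$$\mathcal D=\inf_{\hat y\in\mathsf{WE}(d)}\rho_{\mathsf{TV}}(\mathscr L(Y),\Pi(\hat y)).$$

**Theorem 2.** *Assume (B). The following bounds hold for every equilibrium of every Bernoulli game on $\mathscr G$.*

*(a) For every $\hat y\in\mathsf{WE}(d)$ and every $e$, we have $|\breve c_e(x_e)-\breve c_e(\hat x_e)|\le\chi(\kappa M_{\mathsf B}u+M_1\eta)$.*

*(b) There is a constant $K$, depending only on $\mathscr G$, $d$ and $d_{\max}$, such that*
$$\mathcal D\le K\big(u^{1/r(d)}+\eta\big).$$

*(c) Suppose that $c_e(2)>c_e(1)$ for every nonconstant cost. Let $\beta>0$ be a lower bound for $\breve c_e'$ on $[0,d_{\max}]$ for all $e\in\mathscr E_1$, and put $K_0=\chi\kappa M_{\mathsf B}/\beta$. Then*
$$\mathcal D\le\big(d_{\max}+m\chi K_0+4\kappa d_{\max}M_{\mathsf B}/g\big)\,u+\chi\eta,$$
*and for every $e\in\mathscr E_1$,*
$$\rho_{\mathsf{TV}}\big(\mathscr L(X_e),\mathsf{Poisson}(\hat x_e)\big)\le(1+K_0)\,u+\chi\eta .$$

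*Proof.* By (7), Corollary 1 applies with $\delta=M_{\mathsf B}u$. Let $\tilde y$ and $\hat y$ be the flows it provides. Part (a) follows from (3) and (5). Lemma 3, together with (4) and (5), gives
$$\mathcal D\le d_{\max}u+\chi\sum_{e\in\mathscr E_1}|x_e-\tilde x_e|+4\kappa d_{\max}M_{\mathsf B}u/g+\chi\eta.\tag{9}$$

(c) A positive $\beta$ exists because $r_e=1$ on $\mathscr E_1$. By (3) we have $|x_e-\tilde x_e|\le K_0u$ on $\mathscr E_1$, and (9) gives the first bound. A sum of independent Bernoulli variables with parameters at most $u$ is within $u$, in total variation, of the Poisson law with the same mean [1, Theorem 1]. Two Poisson laws differ by at most the difference of their means. The second bound now follows from $|x_e-\hat x_e|\le K_0u+\chi\eta$.

(b) Since $\mathcal D\le1$ and $u\le u^{1/r(d)}$, we may assume that $u+\eta$ is below any positive threshold determined by $\mathscr G$, $d$ and $d_{\max}$. By (9), it is enough to show that $|x_e-\tilde x_e|=O(u^{1/r(d)})$ for every $e\in\mathscr E_1$. There are three cases.

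If $e$ is borderline, then (3) and (8) give $|x_e-\tilde x_e|\le(\chi\kappa M_{\mathsf B}u/\beta_e)^{1/r_e}$, where $r_e\le r(d)$.

If $\hat x_e>0$, then (5) gives $\tilde x_e\ge\hat x_e/2$ for small $\eta$. By (3) and the first inequality in (8),
$$|x_e-\tilde x_e|\le\frac{\chi\kappa M_{\mathsf B}}{\beta_e(\hat x_e/2)^{r_e-1}}\,u .$$

In the remaining case, every strategy containing $e$ has positive reduced cost at $\hat x$. By (3) and (5), the reduced costs at $x$ and at $\tilde x$ differ from those at $\hat x$ by $O(u+\eta)$. For small $u+\eta$, these strategies therefore have reduced cost above $2\kappa M_{\mathsf B}u$ at both $x$ and $\tilde x$. Neither $y$ nor $\tilde y$ uses them, so $x_e=\tilde x_e=0$. ∎

The estimate of [6, Section 6.2] assumes that every $\breve c_e'$ is bounded away from zero, so it falls under part (c). For affine costs with slopes in $[\beta,B]$ we have $K_0\le\chi\kappa B/\beta$. The bound for a single resource is then independent of the total demand.

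We now turn to lower bounds. The first holds for all profiles, whether or not they are equilibria.

**Proposition 2.** *There is a constant $k>0$, depending only on $d_{\max}$ and $|\mathscr T|$, such that $\mathcal D\ge k\,(\sum_iu_i^2+\eta)$ whenever $u\le1/2$. In particular, if (B) holds, $r(d)=1$, $d\neq0$ and $u_i\equiv u\le1/2$, then $\mathcal D=\Theta(u+\eta)$ at every equilibrium.*

*Proof.* Let $\hat y$ have demand $d$, and put $\rho=\rho_{\mathsf{TV}}(\mathscr L(Y),\Pi(\hat y))$. For a law $P$ on the nonnegative integers, let $F(P)=P(1)^2-2P(0)P(2)$. Then $F$ vanishes on Poisson laws, and $|F(P)-F(Q)|\le4\rho_{\mathsf{TV}}(P,Q)$. If $P$ is the law of $\sum_iU_i=\sum_{t,s}Y_{t,s}$, direct calculation gives
$$F(P)=P(0)^2\sum_i\Big(\frac{u_i}{1-u_i}\Big)^2\ge\mathrm e^{-4d_{\max}}\sum_iu_i^2 .$$
The sum of the coordinates is Poisson under $\Pi(\hat y)$. Hence $\sum_iu_i^2\le4\mathrm e^{4d_{\max}}\rho$.

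Next consider the event that no player of type $t$ is present. Lemma 3 with $\hat y=y$ and the triangle inequality give
$$\mathrm e^{-d_{\max}}|d_t'-d_t|\le|\mathrm e^{-d_t'}-\mathrm e^{-d_t}|\le\rho+\sum_iu_i^2 .$$
These two estimates prove the first claim. If $u_i\equiv u$, then $\sum_iu_i^2+\eta=u\|d'\|_1+\eta\ge u\|d\|_1+\eta/2$. The second claim follows from this and Theorem 2(b). ∎

**Example 2.** Keep the resources, types and demands of Example 1, and take
$$c_a(k)=(k-1)(k-2)\cdots(k-r),\qquad c_b(k)=c_{b'}(k)=k .$$
Then $\breve c_a(x)=x^r$ and $\breve c_b(x)=\breve c_{b'}(x)=1+x$. As before $\hat x_a=0$. The resource $a$ is borderline, and $r(d)=r$.

Give each type $n$ players with $u=1/n$, and use the profile of Example 1 with $k=\lfloor n^{1-1/r}\rfloor$. Each player pays $2-u$ on $b$ or on $b'$. A user of $a$ also pays the $r$th factorial moment of a $\mathsf{Binomial}(k-1,u)$ variable, which is at most $(ku)^r\le u$. Every deviation costs at least 2, so the profile is an equilibrium. No Poisson equilibrium uses $a$, and therefore
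$$\mathcal D\ge\mathsf P(X_a\ge1)\ge1-\mathrm e^{-ku}\ge u^{1/r}/4 .$$
Thus every exponent in Theorem 2(b) is attained. For $r\ge3$, even the order $\sqrt u$ fails.

## 6. Poisson Games

Keep the Bernoulli players, but let a player of type $t$ who chooses $s$ pay an arbitrary cost $C(n;t,s)$. Here $n$ counts the other present players by type and strategy. Assume that, for some $a>0$,
$$|C(n;t,s)|\le a\,\mathrm e^{a\|n\|_1}.\tag{10}$$
This includes the bounded costs of [6, Section 5.3]. It also includes congestion games with random participation, finitely many weights and costs of at most exponential growth, since the weight can be recorded in the type. The limit loads of these games are compound Poisson, as in [7].

Let $\breve C_{t,s}(y)$ be the mean of $C(\cdot\,;t,s)$ under $\Pi(y)$. The equilibria of the Poisson game are the flows with demand $d$ that use only strategies minimizing $\breve C_{t,\cdot}(y)$. They exist by Kakutani's theorem. Define $\mathcal D$ using this set in place of $\mathsf{WE}(d)$.

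**Theorem 3.** *Under (10), for every $d$ there are $K,\nu>0$ such that $\mathcal D\le K(u+\eta)^\nu$ at every equilibrium of every finite game.*

*Proof.* Give signed measures on count vectors the norm $\|\mu\|=\sum_n|\mu(n)|\mathrm e^{a\|n\|_1}$, which is submultiplicative under convolution. The contribution of player $j$ has law $\delta_0+\mu_j$, with $\|\mu_j\|\le(1+\mathrm e^a)u_j$. Moreover $\Pi(y)$ is the convolution exponential of $\sum_j\mu_j$. Let $Y^{-i}$ be the flow of the players other than $i$. Replacing the factors one at a time gives
$$\|\mathscr L(Y^{-i})-\Pi(y)\|\le\mathrm e^{\sum_j\|\mu_j\|}\Big(\|\mu_i\|+\frac12\sum_j\|\mu_j\|^2\Big)=O(u).$$
So each player's expected costs are within $O(u)$ of $\breve C_{t,s}(y)$. At an equilibrium, the function
$$G(y)=\|Dy-d\|_1+\sum_{t,s}y_{t,s}\Big(\breve C_{t,s}(y)-\min_{s'}\breve C_{t,s'}(y)\Big)$$
is therefore $O(u+\eta)$.

By (10), each $\breve C_{t,s}$ is entire. Thus $G$ is continuous and subanalytic on the compact set $\{y\ge0:\|y\|_1\le d_{\max}\}$, and its zero set $Z$ is the set of equilibria. For such a function, Łojasiewicz's inequality [3, Theorem 6.4] gives $\operatorname{dist}(y,Z)\le K'G(y)^\nu$ for some $K'>0$ and $\nu\in(0,1]$. Lemma 3 completes the proof. ∎

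By Example 2, no single exponent $\nu$ works for all games.

## 7. Approximation Bounds over All Structures

The constants in Theorems 1 and 2 involve $\chi$, whereas those of [6] depend on the strategy sets only through $\kappa$. We now find the best bounds of the latter kind for affine costs.

Fix $0<\beta\le B$ and put $\alpha=B/\beta$. Consider nonatomic costs $f_e(x)=a_e+b_ex$ with $a_e\ge0$ and $b_e\in[\beta,B]$. They arise from $c_e=f_e$ in the weighted model and from $c_e(k)=f_e(k-1)$ in the Bernoulli model. To treat both models together, in this section and the next we write $w$ for $u$ in the Bernoulli case, where $w\le1$.

Let $\mathsf{Err}_\kappa(w)$ be the supremum of $\max_e|x_e-\hat x_e|$ over all such structures with strategies of size at most $\kappa$, all games with players of size at most $w$, and all equilibria. Here $\hat x$ is the Wardrop load for the same demand.

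**Theorem 4.** *The following bounds hold in both models, and the lower bounds are attained by pure equilibria with players of equal size.*

*(a) If $\kappa\ge2$ and $d_{\max}\ge5\kappa\alpha w$, then*
$$\tfrac1{18}\sqrt{\kappa\alpha d_{\max}w}\ \le\ \mathsf{Err}_\kappa(w)\ \le\ \sqrt{2\kappa\alpha d_{\max}w}.$$

*(b) If $d_{\max}\ge8\alpha^3w$, then*
$$\tfrac16\,\alpha\,d_{\max}^{1/3}w^{2/3}\ \le\ \mathsf{Err}_1(w)\ \le\ 3\,\alpha\,d_{\max}^{1/3}w^{2/3}.$$

*Proof.* See Appendix A. ∎

The upper bound in (a) is the one in [6]. For affine costs, the full $L^2$ estimate of that paper is $\sqrt{d_{\max}w}/2+\sqrt{2\kappa\alpha d_{\max}w}$. In the range of (a), it is thus tight within a factor of 32, simultaneously in $\kappa$, $\alpha$, $d_{\max}$ and $w$. This answers the tightness question of [6, Section 6.1] for affine costs.

**Remark 4.** The same constructions test the bound $|x_e-\hat x_e|\le\chi\kappa\alpha w$ for a fixed structure. The singleton games in Appendix A attain it within a factor of 20, for every $\alpha$ and for arbitrarily large $\chi$. The games with $\kappa=2$ have error $2^{m/4-4}\kappa\alpha w$. Hence an exponential dependence on $m$, as in Lemma 1, cannot be avoided.

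**Remark 5.** In the Bernoulli model, $\mathsf P(X_e=0)\le\mathrm e^{-x_e}$. If $x_e>\hat x_e$, then $\mathscr L(X_e)$ is at distance at least $\mathrm e^{-d_{\max}}(x_e-\hat x_e)$ from $\mathsf{Poisson}(\hat x_e)$. This distance is always at most $u+|x_e-\hat x_e|$. Our lower bounds have $x_e>\hat x_e$, so for fixed $d_{\max}$ the exponents $1/2$ and $2/3$ are also exact in total variation.

## 8. Convergence of the Inefficiency of Equilibria

The social cost of a flow is $\mathsf{SC}(y)=\sum_ex_ef_e(x_e)$. Write $\mathsf{Opt}(d)$ for its minimum at demand $d$, and $\mathsf{Eq}(d)$ for its value on $\mathsf{WE}(d)$. In a finite game $\Gamma$, a profile has expected social cost $\mathsf{ESC}(\sigma)=\mathsf E\sum_eX_ec_e(X_e)$. The prices of anarchy and stability, $\mathsf{PoA}(\Gamma)$ and $\mathsf{PoS}(\Gamma)$, are the largest and smallest equilibrium values of $\mathsf{ESC}$, divided by $\min\mathsf{ESC}$. Their convergence is proved in [6] without a rate.

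**Theorem 5.** *Assume (W) in the weighted model or (B) in the Bernoulli model, and let $\mathsf{Opt}(d)>0$. As $w+\eta\to0$, both $\mathsf{PoA}(\Gamma)$ and $\mathsf{PoS}(\Gamma)$ equal $\mathsf{Eq}(d)/\mathsf{Opt}(d)+O(w+\eta)$. The implied constant depends only on $\mathscr G$, $d$ and $d_{\max}$.*

*Proof.* Let $\delta$ be $M_{\mathsf W}w$ or $M_{\mathsf B}u$, according to the model. We have $\mathsf{ESC}(\sigma)=\sum_{i,e}w_i\mathsf P(e\in S_i)\ell_{i,e}$, with $u_i$ in place of $w_i$ in the Bernoulli case. By (6) and (7), every profile satisfies $|\mathsf{ESC}(\sigma)-\mathsf{SC}(y)|\le\kappa d_{\max}\delta$.

Every flow with demand $d'$ is the expected flow of some profile. Each flow with demand $d$ is at $\ell^1$ distance $\eta$ from a flow with demand $d'$, and conversely. Since $\mathsf{SC}$ is Lipschitz, $\min\mathsf{ESC}=\mathsf{Opt}(d)+O(w+\eta)$.

At an equilibrium,
$$\mathsf{SC}(y)=\sum_td_t'\lambda_t(x)+\sum_{t,s}y_{t,s}R_{t,s}(x),$$
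and the last sum lies in $[0,2\kappa\delta d_{\max}]$. Theorems 1(a) and 2(a) give $\lambda_t(x)=\lambda_t(\hat x)+O(w+\eta)$. Since $\mathsf{Eq}(d)=\sum_td_t\lambda_t(\hat x)$, we obtain $\mathsf{ESC}(\sigma)=\mathsf{Eq}(d)+O(w+\eta)$. Dividing the two estimates proves the claim. ∎

**Example 3.** Take two parallel edges with $c(x)=x$ and an even number $n$ of players of size $1/n$. The limit ratio is 1 in both models. Comparing the uniformly mixed equilibrium with the even split gives $\mathsf{PoA}\ge1+w$ in the weighted model and $\mathsf{PoA}\ge(3-u)/(3-2u)$ in the Bernoulli model. So the linear rate cannot be improved.

## 9. Conclusions and Perspectives

On a fixed structure, and under (W) or (B), the costs at the expected loads converge linearly in the size of the players. The expected flows can be slower only when some nonconstant cost has a vanishing derivative. For affine costs with slopes in a fixed positive range, the square root is the correct order only when the structure may vary with the size of the players.

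Some questions remain open. The exponent $1/r$ is optimal among games with $r(d)=r$, but a particular game may converge faster, and we do not determine the exact exponent of each game. The exponent in Theorem 3 is not explicit. Finally, Theorem 4 concerns affine costs, so it does not settle the optimal dependence on the curvature parameter $L$.

## Appendix A. Approximation Bounds over All Structures: Proofs

### A.1. Upper Bounds

By (6) and (7), in both models $y$ is an $\varepsilon$-Wardrop equilibrium with $\varepsilon=2\kappa Bw$. Put $z=y-\hat y$, $\xi=x-\hat x$ and $\gamma_e=b_e\xi_e$. Inequality (1) with $v=z$ gives
$$\sum_eb_e\xi_e^2\le\varepsilon d_{\max}.\tag{11}$$
This proves the upper bound in Theorem 4(a).

Now let $\kappa=1$. Draw an arc $e'\to e$ whenever $z_{t,\{e'\}}<0<z_{t,\{e\}}$ for some type $t$. That type uses $e$ in $y$ and $e'$ in $\hat y$, so $\gamma_e-\gamma_{e'}\le\varepsilon$ along every arc.

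Fix a resource $e$ with $\gamma_e>0$. Let $S$ be the set of resources from which $e$ can be reached, including $e$. If a type has a positive entry of $z$ in $S$, then all its negative entries lie in $S$. Hence the entries of each type have a nonpositive sum over $S$, and $\sum_{e'\in S}\xi_{e'}\le0$. Since $\xi_e>0$, some $e'\in S$ has $\gamma_{e'}<0$.

Take a simple path $e'=e_k\to\dots\to e_0=e$. Then $\gamma_{e_j}\ge\gamma_e-j\varepsilon$ for each $j$, and in particular $k\varepsilon>\gamma_e$. Using (11),
$$\frac{\gamma_e^3}{3\varepsilon}\le\sum_{j\ge0}\big((\gamma_e-j\varepsilon)^+\big)^2\le\sum_{e''\in\mathscr E}\gamma_{e''}^2\le B\varepsilon d_{\max}.$$
If $\gamma_e<0$, the same argument applies with all arcs and signs reversed. Thus $|\gamma_e|^3\le12B^3d_{\max}w^2$. Since $|\xi_e|\le|\gamma_e|/\beta$, the upper bound in Theorem 4(b) follows.

### A.2. Lower Bounds

Both constructions use the following lemma. For a set $s$ of resources, write $b(s)=\sum_{e\in s}b_e$, and similarly for $\pi(s)$.

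**Lemma 4.** *Suppose that each type $t$ has exactly two strategies $s_t$ and $s_t'$, which are disjoint. Let slopes $b_e>0$ and prices $\pi_e>0$ be given, with $\pi(s_t)=\pi(s_t')$ for all $t$. For shifts $q_t>0$, put $\xi=\sum_tq_t(\mathbf 1_{s_t}-\mathbf 1_{s_t'})$, and assume that*
$$\sum_{e\in s_t}b_e\xi_e-\sum_{e\in s_t'}b_e\xi_e\le w\min\{b(s_t),b(s_t')\}\quad\text{for all }t.\tag{12}$$
*Give type $t$ a total of $\lceil q_t/w\rceil$ players of size $w$. Then there are intercepts $a_e\ge0$ for which, in both models, assigning every player to her strategy $s_t$ is an equilibrium with $x-\hat x=\xi$.*

*Proof.* Let $y$ be the flow of this profile. Obtain $\hat y$ by moving $q_t$ units from $s_t$ to $s_t'$ for each $t$, so that $x-\hat x=\xi$. Define $f_e(l)=\Lambda\pi_e+b_e(l-\hat x_e)$, with $\Lambda$ large enough that $f_e(0)\ge0$. At $\hat x$ the two strategies of each type have equal costs, so $\hat y$ is a Wardrop equilibrium.

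At $x$, the nonatomic cost of $s_t$ exceeds that of $s_t'$ by the left side of (12). A weighted player pays the nonatomic cost of $s_t$, and would pay that of $s_t'$ plus $wb(s_t')$. A Bernoulli player pays the nonatomic cost of $s_t$ minus $wb(s_t)$, and would pay that of $s_t'$. By (12), neither gains from deviating. ∎

*Proof of the lower bound in Theorem 4(a).* Fix an integer $k\ge0$. For $0\le j\le k$, take two pairs of resources $P_j^\pm=\{e_{j,1}^\pm,e_{j,2}^\pm\}$, all with slope $\beta$ and price $2^{k-j}$. Add two sets $H^+$ and $H^-$, each consisting of $\kappa$ resources with slope $B$ and price $2/\kappa$. Thus $m=4k+4+2\kappa$. Put
$$h=2^{k-2}\kappa\alpha w,\qquad q_j=\tfrac23(2^j-2^{-j})h,$$
so that $q_0=0$ and $q_{j+1}-2q_j=2^{-j}h$. The types are listed below, with $1\le j\le k$ and $i\in\{1,2\}$.

| $s_t$ | $s_t'$ | shift |
|---|---|---|
| $\{e_{j-1,i}^+\}$ | $P_j^+$ | $q_j$ |
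| $P_k^+$ | $H^+$ | $q_{k+1}$ |
| $H^+$ | $H^-$ | $q_{k+1}+w/2$ |
| $H^-$ | $P_k^-$ | $q_{k+1}$ |
| $P_j^-$ | $\{e_{j-1,i}^-\}$ | $q_j$ |

The two prices agree in each row. The vector $\xi$ equals $\pm2^{-j}h$ on $P_j^\pm$ and $\pm w/2$ on $H^\pm$. In the middle row, both sides of (12) equal $\kappa Bw$. In every other row the left side is zero; for the second and fourth rows this uses $2\beta2^{-k}h=\kappa Bw/2$. Lemma 4 therefore gives an equilibrium with error $h$ on $P_0^+$.

There are $4k+3$ types, and $\kappa\alpha\ge2$. The total demand is at most
$$4\sum_{j=1}^kq_j+3q_{k+1}+\Big(4k+\frac72\Big)w\le\Big(\frac73\,4^k+2k+\frac74\Big)\kappa\alpha w\le5\cdot4^k\kappa\alpha w .$$
Choose the largest $k$ for which the right side is at most $d_{\max}$. Then $4^k>d_{\max}/(20\kappa\alpha w)$, and so $h\ge\sqrt{\kappa\alpha d_{\max}w}/18$. ∎

*Proof of the lower bound in Theorem 4(b).* Fix $k\ge2$. Take resources $0,\dots,k+1$ with unit prices. The two end resources have slope $\beta$ and the others have slope $B$. For $1\le j\le k+1$, type $j$ has $s_j=\{j-1\}$, $s_j'=\{j\}$ and shift
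$$q_j=\frac w2\big(\alpha(k-1)+(j-1)(k+1-j)\big).$$
Then
$$\xi_0=-\xi_{k+1}=\frac{\alpha(k-1)w}2,\qquad\xi_j=\Big(\frac{k+1}2-j\Big)w\quad(1\le j\le k).$$
The left side of (12) is zero for the first and last types. For the other types both sides equal $Bw$. Lemma 4 gives an equilibrium with error $\xi_0$.

If $k\ge\alpha$, the total demand is at most
$$(k+1)\Big(\frac{\alpha(k-1)}2+\frac{k^2}8+1\Big)w\le\frac{3k}2\cdot\frac{5k^2}8\,w\le k^3w .$$
Take $k=\lfloor(d_{\max}/w)^{1/3}\rfloor$, which is at least $\lfloor2\alpha\rfloor\ge\max\{2,\alpha\}$. Since $k-1\ge(k+1)/3$, we get $\xi_0\ge\alpha d_{\max}^{1/3}w^{2/3}/6$. ∎

For Remark 4, note that this last construction works for all $k\ge2$ and $\alpha\geq1$ if $d_{\max}$ is large enough. Lemma 1 gives $\chi\le2k+6\le10(k-1)$, so $\xi_0\ge\chi\alpha w/20$. Theorem 1(b) gives $\chi\ge(k-1)/2$.

## Appendix B. Poisson Approximation for Sums of Bernoulli Random Variables

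*Proof of Lemma 2.* Fix $e$ and put $h(k)=c_e(1+k)$. A Bernoulli or Poisson variable with mean $p$ takes the value $k$ with probability at most $p^k/k!$. By convolution, $\mathsf P(W=k)\le(\mathsf EW)^k/k!$ for every $W\in\mathscr W$.

By (B), the series $\sum_kh(k)x^k/k!$ has radius of convergence larger than $d_{\max}$. So do its derivatives $\sum_kh(k+j)x^k/k!$. Since $|\Delta^jh(k)|\le2^jh(k+j)$, the constants $M_1$ and $M_2$ are finite.

Take $W\in\mathscr W$ and $p\geq0$ with $\mathsf EW+p\le d_{\max}$. With $V_l$ independent of $W$, define
$$\phi(l)=\mathsf Eh(W+V_l)=\mathrm e^{-l}\sum_k\mathsf Eh(W+k)\frac{l^k}{k!}.$$
By the preceding bounds, this series has radius larger than $p$. Termwise differentiation gives $\phi^{(j)}(l)=\mathsf E\Delta^jh(W+V_l)$ on $[0,p]$. The case $W=0$ yields the formula for $\breve c_e'$.

If $U\sim\mathsf{Bernoulli}(p)$ is independent of $W$, then $\mathsf Eh(W+U)=\phi(0)+p\phi'(0)$. Taylor's formula gives
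$$|\mathsf Eh(W+V_p)-\mathsf Eh(W+U)|\le M_2p^2/2,\qquad|\mathsf Eh(W+V_p)-\mathsf Eh(W)|\le M_1p .$$
Let $p_j=u_j\mathsf P(e\in S_j)$. In the definition of $\ell_{i,e}$, replace the Bernoulli terms one at a time by independent Poisson variables with the same means $p_j$. Then add an independent Poisson variable with mean $p_i$. The resulting expectation is $\breve c_e(x_e)$, and the total change is at most $M_2\sum_jp_j^2/2+M_1p_i\le M_{\mathsf B}u$. ∎

*Proof of Lemma 3.* Independently across players, couple $U_i$ with $N_i\sim\mathsf{Poisson}(u_i)$ so that $\mathsf P(U_i\ne N_i)=u_i(1-\mathrm e^{-u_i})\le u_i^2$. Create $N_i$ copies of player $i$ with independent strategies drawn from $\sigma_i$, the first of them being $S_i$. By Poisson splitting, the flow of the copies has law $\Pi(y)$. It equals $Y$ outside an event of probability at most $\sum_iu_i^2\le d_{\max}u$.

Two Poisson variables with means $a\le b$ can be coupled so that their difference is $\mathsf{Poisson}(b-a)$. They then differ with probability at most $b-a$. Doing this in each coordinate gives $\rho_{\mathsf{TV}}(\Pi(y),\Pi(\hat y))\le\|y-\hat y\|_1$. ∎

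## References

[1] Barbour AD, Hall P (1984) On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95:473–480.

[2] Beckmann M, McGuire CB, Winsten CB (1956) *Studies in the Economics of Transportation*. Yale University Press.

[3] Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67:5–42.

[4] Borisov IS, Ruzankin PS (2002) Poisson approximation for expectations of unbounded functions of independent random variables. *Ann. Probab.* 30:1657–1680.

[5] Cheng Y, Jiang T (2026) How much can approximate equilibria change the social cost of selfish routing? arXiv:2611.01234.

[6] Cominetti R, Scarsini M, Schröder M, Stier-Moses N (2023) Approximation and convergence of large atomic congestion games. *Math. Oper. Res.* 48(2):784–811. arXiv:2001.02797.

[7] Compound Poisson limits in weighted Bernoulli congestion games: Theory meets experiments (2025). Abstract, NeurIPS 2025, neurips.cc/virtual/2025/135808.

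[8] Cook W, Gerards AMH, Schrijver A, Tardos É (1986) Sensitivity theorems in integer linear programming. *Math. Programming* 34:251–264.

[9] Ekbatani F, Natura B, Végh LA (2022) Circuit imbalance measures and linear programming. *Surveys in Combinatorics 2022*. Cambridge University Press.

[11] Granot F, Veinott AF (1985) Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10:471–497.

[12] Harks T (2026) Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757.

[13] Haurie A, Marcotte P (1985) On the relationship between Nash–Cournot and Wardrop equilibria. *Networks* 15:295–308.

[14] Hochbaum DS, Shanthikumar JG (1990) Convex separable optimization is not much harder than linear optimization. *J. ACM* 37:843–862.

[15] Kleer P, Schäfer G (2016) The impact of worst-case deviations in non-atomic network routing games. arXiv:1605.01510.

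[16] Koessler F, Scarsini M, Tomala T (2021) Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312.

[17] Le Cam L (1960) An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10:1181–1197.

[18] Luo ZQ, Tseng P (1992) On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM J. Control Optim.* 30:408–425.

[19] Milchtaich I (2000) Generic uniqueness of equilibrium in large crowding games. *Math. Oper. Res.* 25:349–364.

[20] Myerson RB (1998) Population uncertainty and Poisson games. *Internat. J. Game Theory* 27:375–392.

[21] Rockafellar RT (1969) The elementary vectors of a subspace of $\mathbb R^N$. *Combinatorial Mathematics and Its Applications*, 104–127. University of North Carolina Press.

[22] Wardrop JG (1952) Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II* 1:325–378.

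[23] Wu Z, Möhring RH (2020) A sensitivity analysis for the price of anarchy in non-atomic congestion games. arXiv:2007.13979.

[24] Wu Z, Möhring RH, Ren C, Xu D (2020) A convergence analysis of the price of anarchy in atomic congestion games. arXiv:2007.14769.
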